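# APPROXIMATING OPTIMAL ROBUST FEEDBACK AND MAXIMAL INVARIANT SETS OF SWITCHED LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear system of dimension $n$ switches arbitrarily between $m$ modes, and its controller sees the state but not the current mode. The best rate over all causal nonlinear controllers is the controlled counterpart of the joint spectral radius. We give an approximation scheme for this design problem with rational data. If some controller has rate $\gamma$ and overshoot $R$, a sequence of linear programs finds a static feedback with rate $(1+\epsilon)\gamma$ and overshoot $4nR$. The running time is polynomial in the input size, in $\log R$ and in $(4n)^{(\ln m)/\epsilon}$. The same procedure handles centrally symmetric polytopic constraints on the state and the input. It returns, as a projection, a $(1+\epsilon)\gamma$-contractive polytope containing the maximal $\gamma$-contractive set, provided that this set contains a cube of radius $1/R$ around the origin.

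We also show that the parameter $R$, which is harmless for the joint spectral radius, is essential in design. With two modes, stabilization can require inputs doubly exponential in $\sqrt n$. Approximating the optimal rate within any constant factor, with no bound on $R$, is at least as hard as PosSLP, the problem of finding the sign of an arithmetic circuit.

## 1. Introduction

The joint spectral radius determines whether a switching system is stable. In control, the question is usually whether the system can be *made* stable. Consider
$$x_{t+1}=A_{\sigma_t}x_t+B_{\sigma_t}u_t,\qquad x_t\in R^n,\quad u_t\in R^p,\quad \sigma_t\in\{1,\dots,m\},\tag{1.1}$$
where $m\ge2$ and an adversary chooses $\sigma_t$ after the controller has chosen $u_t$. This is also the standard model of time-varying polytopic uncertainty. A controller has *rate* $\gamma$ and *overshoot* $R$ if all its trajectories satisfy
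$$\|(x_t,u_t)\|_\infty\le R\gamma^t\|x_0\|_\infty .$$
Let $\rho_*$ be the infimum of the rates of all causal controllers; see [13, 15, 18]. When all $B_i$ vanish, $\rho_*$ is the joint spectral radius of the $A_i$.

For that special case, Blondel and Nesterov [7] used Kronecker and semidefinite liftings to obtain relative accuracy $\epsilon$ in time polynomial in $n^{(\ln m)/\epsilon}$. They also showed that time polynomial in $n$ and $1/\epsilon$ is impossible unless P=NP. Their method and its sum of squares refinement [17] rest on the fact that a linear map preserves the degree of a polynomial. Minimization over an input does not preserve polynomials, so these liftings do not carry over to (1.1).

The available design methods are of two kinds. Quadratic Lyapunov functions and linear feedback lead to small semidefinite programs [9], but they are conservative, and nonlinear feedback can be strictly better [6]. Backward set iteration [4, 5, 19, 21], scenario trees [22] and path-dependent inequalities [14, 16] reduce or remove the conservatism. To our knowledge, none of them has been shown to reach a prescribed accuracy in time polynomial in the dimension.

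The difficulty is the length of the horizon. Started from a cube, backward iteration is guaranteed to reach accuracy $\epsilon$ after about $(\ln R)/\epsilon$ steps, which gives a tree of about $R^{(\ln m)/\epsilon}$ scenarios. Even for a scaled shift matrix, $R$ is exponential in $n$.

We prove that a horizon of about $(\ln 4n)/\epsilon$ always suffices, and that the terminal condition it needs can be found in $O(n\log R)$ rounds of linear programming. For fixed $m$ and $\epsilon$, the dependence on $R$ thus drops from polynomial to polylogarithmic. Under symmetric polytopic constraints, the resulting controller also recovers the whole maximal contractive set, at the price of a factor $1+\epsilon$ in the rate. We then prove that the remaining dependence on $\log R$ cannot be removed unless PosSLP is in P.

Several ingredients come from earlier work. For $B_i=0$, the observation that products of length $L$ reduce a dimensional loss to its $L$th root is in [2, 8]. Our exchange step is the barycentric spanner step of Awerbuch and Kleinberg [3]. We apply it to a norm for which no oracle is available, using lower bounds that the procedure itself generates. Convex hulls of finitely many backward reachable sets are a known device; see, e.g., [12].

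**Contents.** Section 2 introduces the optimal norm and its Bellman operator. Section 3 bounds the loss of linear feedback. Section 4 describes a polyhedral lifting, and Section 5 proves the main theorem. Section 6 treats invariant sets and additive disturbances. Section 7 contains the lower bounds, and Section 8 discusses variants and limitations.

**Notation.** Unless indicated otherwise, $\|\cdot\|$ is the maximum norm or the matrix norm it induces. Inequalities between functions are pointwise. A *word* $w$ is a finite sequence of modes, $|w|$ is its length, and $wi$ is $w$ followed by $i$. Algorithms are deterministic, their data are rational and written in binary, and time means bit operations.

## 2. Definition and main properties

Fix a matrix $C$ with $h$ rows, and put
$$c(x,u)=\|C(x,u)\|,\qquad \mathcal C=\{(x,u):c(x,u)\le1\}.$$
We assume $c(x,u)\ge\|(x,u)\|$. Any bounded symmetric polytope with nonempty interior has this form after scaling. If only the rate is of interest, we take $C=I$.

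A *strategy* from $x$ is a family of inputs $u_w$ indexed by all words. It generates the states
$$x_\emptyset=x,\qquad x_{wi}=A_ix_w+B_iu_w .$$
Every causal controller defines a strategy, even if it has unlimited memory and is told the past modes. For $\gamma>0$ let
$$V_\gamma(x)=\inf_{(u_w)}\ \sup_w\ \gamma^{-|w|}c(x_w,u_w)\in[0,\infty].\tag{2.1}$$
Strategies can be added and scaled, so $V_\gamma$ is a norm whenever it is finite. We have $V_\gamma\ge\|\cdot\|$, and $\rho_*$ is the infimum of the $\gamma$ for which $V_\gamma$ is finite.

For a norm $N$ on $R^n$ define
$$T_\gamma N(x)=\min_u\ \max\Big\{c(x,u),\ \gamma^{-1}\max_iN(A_ix+B_iu)\Big\}.\tag{2.2}$$
The minimum is attained because $c(x,u)\ge\|u\|$.

**Lemma 1.** *Let $N$ and $N'$ be norms.*

1. *$T_\gamma N$ is a norm and $T_\gamma N\ge\|\cdot\|$. If $N\le N'$, then $T_\gamma N\le T_\gamma N'$.*
2. *If $N\le V_\gamma$, then $T_\gamma N\le V_\gamma$.*
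3. *If $T_\gamma N\le N$, then any feedback that selects a minimizer in (2.2) satisfies*
$$c(x_t,u_t)\le N(x_t)\le\gamma^tN(x_0).$$
*In particular, $V_\gamma\le N$.*
4. *For $\alpha\ge1$ and $L\ge1$ we have $T_{\alpha\gamma}^L(\alpha^LN)\le T_\gamma^LN$.*

*Proof.* The expression minimized in (2.2) is a norm of $(x,u)$, bounded below by $\|x\|$ and monotone in $N$. This gives the first statement.

Take a strategy from $x$ for which the supremum in (2.1) equals $\tau$. Its restriction to the words beginning with $i$ shows that $V_\gamma(x_i)\le\gamma\tau$. Hence $u_\emptyset$ gives a value at most $\tau$ in (2.2), which proves the second statement.

The third statement follows by induction on $t$. For the fourth, (2.2) gives $T_{\alpha\gamma}(\alpha^jN)\le\alpha^{j-1}T_\gamma N$ for every $j\ge1$. Apply this $L$ times, using monotonicity. □

## 3. Ellipsoidal norm and linear feedback

We first look at the classical design. Define
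$$\rho_{\rm lin}=\inf_K\rho(A_1+B_1K,\dots,A_m+B_mK),$$
where $\rho$ is the joint spectral radius. Let $\hat\rho$ be the infimum of $\max_i\|A_i+B_iK\|_X$ over all matrices $K$ and all ellipsoidal norms $\|\cdot\|_X$. The system is *quadratically stabilizable* if $\hat\rho<1$.

The next statement combines the counting argument of [7] with the mean square optimality of linear feedback, which goes back to [25]. Its example uses Sobczyk's badly complemented subspace [23].

**Theorem 1.** *For every system (1.1),*
$$\rho_*\le\rho_{\rm lin}\le\hat\rho\le\sqrt m\,\rho_* .$$
*If $m$ is a power of two, there is a system with $\rho_*\le1$ and $\rho_{\rm lin}\ge\sqrt m/2$.*

*Proof.* The first two inequalities are immediate. Let $\gamma>\rho_*$. The families $(x_w,u_w)$ that obey the dynamics and satisfy
$$\sum_w(m\gamma^2)^{-|w|}\|(x_w,u_w)\|_2^2<\infty$$
form a Hilbert space. There are $m^t$ words of length $t$ and some rate below $\gamma$ is attainable, so evaluation of $x_\emptyset$ maps this space onto $R^n$. Hence the least value $Q(x)$ of the sum, subject to $x_\emptyset=x$, is a positive definite quadratic form. Splitting the sum at the empty word gives
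$$Q(x)=\min_u\Big\{\|(x,u)\|_2^2+\frac1{m\gamma^2}\sum_iQ(A_ix+B_iu)\Big\}.$$
The minimizer is linear, $u=Kx$. Thus $Q((A_i+B_iK)x)\le m\gamma^2Q(x)$ for all $i$, and $\hat\rho\le\sqrt m\,\gamma$.

For the example, let $H$ be the normalized Sylvester–Hadamard matrix of order $m$. It is symmetric and orthogonal, its trace is zero, and its entries are $\pm1/\sqrt m$. Put $\Pi=(I+H)/2$. Take states in the range of $\Pi$ and inputs in its kernel. Mode $i$ acts by
$$x\mapsto (x+u)_i\,g_i,\qquad g_i=\sqrt m\,\Pi e_i .$$
After one step the state has the form $\theta g_i$. Since $\Pi H=\Pi$, the controller can then arrange $x+u=\theta\sqrt m\,He_i$. All coordinates of this vector have modulus $|\theta|$, so $\rho_*\le1$.

Under linear feedback, $g_i$ is an eigenvector of the $i$th closed-loop matrix, with eigenvalue $e_i^T(I+K)g_i$. These $m$ numbers sum to $\sqrt m\operatorname{tr}((I+K)\Pi)=\sqrt m\cdot m/2$. One of them is therefore at least $\sqrt m/2$. □

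Thus the loss of linear feedback is bounded independently of the dimension, but arbitrary accuracy needs a larger class of controllers.

## 4. Polyhedral lifting of norms

A *lifting of size $s$* of a norm $N$ is a system of $s$ linear inequalities such that
$$N(x)\le\tau\iff \exists y:\ Px+Qy\le\tau b.\tag{4.1}$$
For norms $U_1,\dots,U_L$, write
$$(U_1\wedge\dots\wedge U_L)(x)=\min\Big\{\sum_jU_j(x^j):\ \sum_jx^j=x\Big\}.$$
This is the largest norm lying below all the $U_j$.

**Lemma 2.**

1. *A lifting of $N$ of size $s$ gives a lifting of $T_\gamma N$ of size $ms+2h$.*
2. *Liftings of the $U_j$ of sizes $s_j$ give a lifting of $U_1\wedge\dots\wedge U_L$ of size $\sum_j s_j+2n+1$.*
3. *Given a rational lifting of $N$ and a rational point $x$, one can compute in polynomial time $N(x)$ and a vector $f$ such that $\langle f,x\rangle=N(x)$ and $|\langle f,\cdot\rangle|\le N$.*

*Proof.* For the first statement use the variables $u,y_1,\dots,y_m$ and the inequalities
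$$\pm C(x,u)\le\tau\mathbf 1,\qquad P(A_ix+B_iu)+Qy_i\le\gamma\tau b\quad(i=1,\dots,m).$$
For the second, impose $U_j(x^j)\le\tau_j$, $\sum_j x^j=x$ and $\sum_j\tau_j\le\tau$. For the third, linear programming duality gives
$$N(x)=\max\{\xi^TPx:\ \xi\ge0,\ Q^T\xi=0,\ b^T\xi=1\}.$$
An optimal $\xi$ can be found in polynomial time [20]. The feasible set does not depend on $x$ and $N$ is symmetric, so $f=P^T\xi$ has the required properties. □

For an invertible matrix $F$, put $N_F(x)=\|Fx\|$. By Lemma 2, $T_\gamma^jN_F$ has a lifting of size at most $(2n+2h)m^j$. The bit length of each coefficient is polynomial in $j$ and in the size of the data.

The next lemma turns a coarse estimate over $L$ steps into a sharp estimate over one step.

**Lemma 3.** *Let $\alpha>1$, $\kappa>0$ and $L\ge1$ satisfy $\kappa\le\alpha^L$. Let $N$ be a norm with*
$$N\le V_\gamma,\qquad T_\gamma^LN\le\kappa N .$$
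*Put $\beta=\alpha\gamma$, $U_j=T_\beta^j(\kappa N)$ and $V=U_1\wedge\dots\wedge U_L$. Then*
$$T_\beta V\le V,\qquad V_\beta\le V\le V_\gamma,\qquad V\le\kappa N .$$

*Proof.* By Lemma 1,
$$V\le U_L\le T_\beta^L(\alpha^LN)\le T_\gamma^LN\le\min\{\kappa N,V_\gamma\}.$$
For $j<L$ we have $T_\beta V\le T_\beta U_j=U_{j+1}$. Moreover, $T_\beta V\le T_\beta(\kappa N)=U_1$. Thus the norm $T_\beta V$ lies below every $U_j$, and hence below $V$. Finally, $V_\beta\le V$ by the third statement of Lemma 1. □

## 5. Recursive choice of the terminal norm

It remains to find a norm satisfying the hypotheses of Lemma 3 with $\kappa$ depending on $n$ only. The ellipsoid of Section 3 does not serve, because its rate may exceed $\gamma$ by a constant factor. Instead we construct a norm $N_F$ one row at a time.

Given $\gamma>0$, $\alpha>1$ and $R\ge1$, put
$$L=\Big\lceil\frac{\ln4n}{\ln\alpha}\Big\rceil,\qquad\text{so that}\qquad m^L\le m\,(4n)^{\ln m/\ln\alpha}.\tag{5.1}$$
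Start with $F=I$ and repeat the following steps.

1. Let $U=T_\gamma^LN_F$, and let $s_1,\dots,s_n$ be the columns of $F^{-1}$. If $U(s_j)\le4$ for all $j$, stop and return the norm $V$ of Lemma 3, with $N=N_F$ and $\kappa=4n$.
2. Otherwise choose $j$ with $U(s_j)>4$. Compute $f$ with $\langle f,s_j\rangle=U(s_j)$ and $|\langle f,\cdot\rangle|\le U$.
3. Round each coordinate of $f$ to a nearest multiple of $1/(3n)$, and multiply the result by $3/4$. Call this vector $g$.
4. If $\|g\|_1>R$, abort. Otherwise replace the $j$th row of $F$ by $g^T$.

**Theorem 2.** *For rational data, the procedure ends after at most $n\log_2R+1$ rounds, in time polynomial in the input size, in $\log R$ and in $m^L$.*

*If it aborts, then $V_\gamma(x)>R\|x\|$ for some $x$. Otherwise it returns a lifting of size $O(hm^L)$ of a norm $V$ such that*
$$T_{\alpha\gamma}V\le V,\qquad V_{\alpha\gamma}\le V\le V_\gamma,\qquad V\le4nR\,\|\cdot\|.\tag{5.2}$$

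*Proof.* We show by induction that $F$ is invertible and $N_F\le V_\gamma$. This holds for $F=I$.

Suppose it holds at the start of a round. By Lemma 1,
$$\|\cdot\|\le U\le V_\gamma .$$
If the round reaches step 3, the rounding error satisfies, for every $x$,
$$|\langle\tfrac43g-f,x\rangle|\le\frac{\|x\|_1}{3n}\le\frac{\|x\|}3\le\frac{U(x)}3 .$$
Consequently,
$$|\langle g,\cdot\rangle|\le U\le V_\gamma,\qquad\langle g,s_j\rangle\ge\tfrac12U(s_j)>2.\tag{5.3}$$
The first inequality shows that the exchange preserves $N_F\le V_\gamma$. It also justifies aborting: if $\|g\|_1>R$, a vector $x$ with entries $\pm1$ has $V_\gamma(x)\ge\langle g,x\rangle>R$.

Let $F'$ be the matrix after the exchange. Then $F'F^{-1}$ differs from the identity only in row $j$, and its $j$th diagonal entry is $\langle g,s_j\rangle$. By (5.3),
$$|\det F'|>2|\det F| .$$
This completes the induction.

All rows of $F$ have $\ell_1$ norm at most $R$, so Hadamard's inequality gives $|\det F|\le R^n$. The initial determinant is one, so there are at most $n\log_2R$ exchanges.

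The entries of $F$ are multiples of $1/(4n)$ and have modulus at most $R$. Their bit length is therefore $O(\log(4nR))$ in every round. A round inverts $F$ and solves at most $n+1$ linear programs with $O(hm^L)$ inequalities. This proves the time bound.

Suppose the procedure stops in step 1. Since $x=\sum_j(Fx)_js_j$ and $U$ is a norm,
$$T_\gamma^LN_F(x)=U(x)\le4\|Fx\|_1\le4n\,N_F(x).$$
We have $4n\le\alpha^L$, so Lemma 3 applies. Together with $N_F\le R\|\cdot\|$, it gives (5.2). The size of the lifting follows from Lemma 2. □

The feedback is static. At the state $x$ it applies a minimizer of (2.2) with $N=V$ and $\alpha\gamma$ in place of $\gamma$. This is one linear program, and it uses no information about past modes. Since $V$ is convex, the guarantee persists when $(A,B)$ varies in the convex hull of the modes.

Let $\rho_R$ be the infimum of the rates of controllers with overshoot $R$. It decreases to $\rho_*$ as $R\to\infty$.

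**Corollary 1.** *Given a rational system and rational numbers $\epsilon\in(0,1]$, $R\ge1$ and $\delta>0$, one can compute a static feedback with overshoot $4nR$ and rate at most*
$$(1+\epsilon)\max\{\rho_R,\delta\}.$$
*The time is polynomial in the input size, in $\log R$ and in $(4n)^{(\ln m)/\epsilon}$.*

*Proof.* Take $C=I$ and $\alpha=1+\epsilon/3$, so that $\alpha^2\le1+\epsilon$ and $\ln\alpha\ge\epsilon/4$. Run the procedure with $\gamma_j=\alpha^{-j}\gamma_0$ for $j=0,1,\dots$, where $\gamma_0=\max\{\delta,\max_i\|A_i\|\}$. The first run does not abort, because the zero input gives $V_{\gamma_0}\le\|\cdot\|$.

Stop at the first $j$ for which $\gamma_j<\delta$ or the run aborts. In the second case $\gamma_j\le\rho_R$. The preceding run supplies a feedback with overshoot $4nR$ and rate $\alpha\gamma_{j-1}=\alpha^2\gamma_j$. There are at most $2+(4/\epsilon)\ln(\gamma_0/\delta)$ runs. □

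By (5.1), a factor $\alpha\ge m^{1/k}$ costs at most $m(4n)^k$ scenarios. This is the same exponent as for the Kronecker lifting in [7], which has dimension $n^k$. The table gives the horizon $L$, which depends on neither $m$ nor $R$.

| Factor $\alpha$ | $n=10$ | $n=100$ | $n=1000$ |
|---|---|---|---|
| $2$ | 6 | 9 | 12 |
| $2^{1/2}$ | 11 | 18 | 24 |
| $2^{1/4}$ | 22 | 35 | 48 |

## 6. Invariant sets

Following [5], call $S\subseteq R^n$ *$\gamma$-contractive* if every $x\in S$ admits an input $u$ with
$$(x,u)\in\mathcal C,\qquad A_ix+B_iu\in\gamma S\quad\text{for all }i .$$
For $\gamma=1$ these are the robust controlled invariant sets. The union $\Omega_\gamma$ of all $\gamma$-contractive sets is itself $\gamma$-contractive. Scaling the input along a trajectory gives $(x_t,u_t)\in\gamma^t\mathcal C$, so $V_\gamma\le1$ on $\Omega_\gamma$.

**Corollary 2.** *Suppose that $\Omega_\gamma$ contains the cube $\{\|x\|\le1/R\}$. Within the time bound of Theorem 2, one can compute an $\alpha\gamma$-contractive polytope $\mathcal P$ such that*
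$$\Omega_\gamma\subseteq\mathcal P\subseteq\Omega_{\alpha\gamma}.$$
*It is given as the projection of a polyhedron with $O(hm^L)$ inequalities.*

*Proof.* The hypothesis gives $V_\gamma\le R\|\cdot\|$, so the procedure does not abort. Take $\mathcal P=\{V\le1\}$ and use (5.2). □

Now add a disturbance:
$$x_{t+1}=A_{\sigma_t}x_t+B_{\sigma_t}u_t\pm d_{\sigma_t}.\tag{6.1}$$
The adversary also chooses the sign, and contractivity must hold for both signs. A symmetric polytope of disturbances with $2r$ vertices fits this form after each mode is repeated $r$ times.

**Theorem 3.** *Let the data of (6.1) and $\epsilon\in(0,1)$ be rational. Suppose that the maximal $(1-\epsilon)$-contractive set $S$ contains the cube $\{\|x\|\le1/R\}$. Then one can compute, as a projection, a robust controlled invariant polytope containing $S$. The time is polynomial in the input size, in $\log R$ and in $(4n+4)^{(\ln2m)/\epsilon^2}$.*

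*Proof.* The convex hull of $S\cup(-S)$ is again $(1-\epsilon)$-contractive, so $S$ is convex and symmetric. Taking half the difference of the two successors in mode $i$ gives $d_i\in(1-\epsilon)S$.

Put $\eta=\epsilon/2$ and $\gamma=1-\eta$. For $x\in S$ and its admissible input $u$, it follows that
$$A_ix+B_iu\pm(1+\eta)d_i\in(1+\eta)(1-\epsilon)S\subseteq\gamma S .$$
Consider the linear system with $2m$ modes
$$(x,\theta)\mapsto\big(A_ix+B_iu\pm(1+\eta)\theta d_i,\ \gamma\theta\big)$$
and the constraint function $\max\{c(x,u),|\theta|\}$. By convexity, $S\times[-1,1]$ is $\gamma$-contractive for this system.

Apply Theorem 2 with $\alpha=1/(1-\eta^2)$. Then $\ln\alpha\ge\epsilon^2/4$, which gives the time bound. The procedure does not abort, and it returns a norm $V$ with $V\le1$ on $S\times[-1,1]$. Put
$$\theta_0=\alpha\gamma=\frac1{1+\eta},\qquad\mathcal P=\{x:V(x,\theta_0)\le1\}\supseteq S .$$
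Let $x\in\mathcal P$. By (5.2) there is an input $u$ with $c(x,u)\le1$ such that every successor $x^+=A_ix+B_iu\pm d_i$ satisfies $V(x^+,\gamma\theta_0)\le\theta_0$. Since $V(0,1)\le1$,
$$V(x^+,\theta_0)\le\theta_0+\eta\theta_0=1 .$$
Hence $x^+\in\mathcal P$. □

## 7. Computational complexity

For the joint spectral radius, $R$ causes no difficulty. Suppose $B_i=0$ and $\rho_*>0$, and put $a=\max_i\|A_i\|_2$. By [11, Theorem 2.1], products of length $t\ge1$ have Euclidean norm at most $\Theta_n(at)^{n-1}\rho_*^{\,t-n+1}$, with $\log\Theta_n=O(n\log n)$. So the rate $(1+\epsilon)\rho_*$ is attained with
$$\log R=O\big(n\log(2na/(\epsilon\rho_*))\big).$$
We now show that no such bound exists in the presence of inputs.

A *straight-line program* starts from the integer $1$ and performs additions, subtractions and multiplications on earlier results. PosSLP asks whether its output is positive. This problem captures polynomial time with unit-cost rational arithmetic [1], and it reduces to exact semidefinite feasibility [24]. We know of no polynomial-time algorithm for it.

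Call a sequence *normalized* if
$$a_0=1,\qquad a_1=\tfrac12,\qquad a_k=a_{\pi(k)}\,\varphi_k(a_0,\dots,a_{k-1})\quad(2\le k\le\ell).\tag{7.1}$$
Here $\ell\ge2$ and $1\le\pi(k)<k$. Each $\varphi_k$ is a linear form with coefficients in $\{0,\pm\frac12,\pm1\}$ whose absolute values sum to at most one. Thus $|a_k|\le1$. The sequence is described by $\pi$ and the $\varphi_k$, and its terms are never written out.

The proof of the next lemma uses the scaled Newton iteration for the sign function; see, e.g., [10].

**Lemma 4.** *Given a straight-line program with output $z$ and an integer $\Lambda\ge2$, one can describe in polynomial time a normalized sequence and indices $\mu,\nu$ with the following properties.*

- *If $z>0$, then $a_\mu\ne0$ and $|a_\nu|\le\Lambda^{-4\ell}|a_\mu|$.*
- *If $z\le0$, then $|a_\mu|\le|a_\nu|$.*

*Proof.* Let the program have $r\ge1$ operations, and put $M_j=2^{2^j}$. The number $\xi=2z-1$ satisfies $1\le|\xi|\le M_{r+1}$, and it is positive exactly when $z>0$.

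If $1\le|\xi|\le M_j^2$, then
$$\xi'=\frac{\xi^2+M_j^2}{2M_j\xi}$$
has the same sign as $\xi$, and $1\le|\xi'|\le M_j$. Apply this for $j=r,\dots,0$, keeping numerator and denominator separate. In $O(r)$ operations we obtain integers $P$ and $Q\ne0$ such that $P/Q\in[1,2]$ if $z>0$, and $P/Q\in[-2,-1]$ otherwise.

In the first case $P+Q\neq0$ and $|P-Q|\le|P+Q|/3$. In the second case $|P+Q|\le|P-Q|$. Square both $P+Q$ and $P-Q$ repeatedly, $g$ times each.

We now represent each integer in this computation as a quotient $a_i/a_j$ with $i,j\ge1$ and $a_j>0$, starting from $1=a_1/a_1$. A step of (7.1) can form $a_ia_j$, $(a_i\pm a_j)/4$ or $a_i/4$. Each operation on quotients therefore takes a bounded number of steps. Write
$$(P+Q)^{2^g}=a_i/a_j,\qquad(P-Q)^{2^g}=a_{i'}/a_{j'},$$
and append $a_\mu=a_ia_{j'}$ and $a_\nu=a_{i'}a_j$. Since $\ell=O(r+g)$, a choice $g=O(r+\log\Lambda)$ ensures $3^{2^g}\ge\Lambda^{4\ell}$. □

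**Theorem 4.**

1. *Given a straight-line program with output $z$ and an integer $\Lambda\ge2$, one can construct in polynomial time a rational system with two modes such that $\rho_*\le1/\Lambda$ if $z>0$, and $\rho_*\ge\Lambda/2$ otherwise.*
2. *For every $\ell\ge3$ there is a system with two modes, with $n,p=O(\ell^2)$ and entries of $O(\ell)$ bits, for which $\rho_*=0$ but every controller of rate at most one has overshoot greater than $2^{2^{\ell-2}}$.*

*Proof.* Fix a normalized sequence and indices $\mu,\nu$. In the system below, the controller can steer an unstable coordinate without penalty only through vectors proportional to $(a_0,\dots,a_\ell)$. The switching checks this proportionality, one step of (7.1) at a time.

*The system.* The state consists of a scalar $e$ and vectors $y^k\in R^{k+1}$ for $1\le k\le\ell$. The input consists of $v\in R^{\ell+1}$ and vectors $v^k\in R^k$ for $2\le k\le\ell$. Coordinates are numbered from zero, and $\varphi_k$ acts on the first $k$ coordinates of its argument. The mode is a sign $s$, and a subscript $+$ denotes the next state.

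In both modes,
$$e_+=\Lambda e+v_\mu+2s\Lambda^\ell\big(y^1_1-\tfrac12y^1_0\big).$$
The remaining updates are as follows, for $2\le k\le\ell$.

- If $s=+1$, then $y^\ell_+=v$ and $y^{k-1}_+=(y^k_0,\dots,y^k_{k-1})$.
- If $s=-1$, then $y^\ell_+=(0,\dots,0,v_\nu)$. The vector $y^{k-1}_+$ is obtained from $v^k$ by replacing coordinate $0$ with $\varphi_k(y^k)$ and coordinate $\pi(k)$ with $y^k_k$.

These maps are linear, and their matrices can be written down in polynomial time.

*Defects.* For $y\in R^{k+1}$ put $D(y)=y-y_0(a_0,\dots,a_k)$, and write $D^k=D(y^k)$. In mode $+1$, the vector $D^{k-1}_+$ consists of the first $k$ coordinates of $D^k$. In mode $-1$, its coordinate $\pi(k)$ equals
$$y^k_k-a_{\pi(k)}\varphi_k(y^k)=D^k_k-a_{\pi(k)}\varphi_k(D^k),\tag{7.2}$$
by (7.1). Hence $\|D^k\|$ is at most the sum of $\|D^{k-1}_+\|$ over the two modes.

Let a bar denote the average over the two modes. For every input we have
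$$\overline{\|D^{k-1}_+\|}\ge\tfrac12\|D^k\|,\qquad\overline{\|D^\ell_+\|}=\tfrac12\big(\|D(v)\|+|v_\nu|\big),$$
$$\overline{|e_+|}=\max\{|\Lambda e+v_\mu|,\ 2\Lambda^\ell\|D^1\|\}\ge\tfrac12\big(\Lambda|e|-|v_\mu|\big)+\Lambda^\ell\|D^1\| .$$
Therefore the seminorm $\Phi=|e|+2\sum_k\Lambda^{\ell-k}\|D^k\|$ satisfies
$$\overline{\Phi_+}\ge\tfrac\Lambda2\,\Phi-\tfrac12|v_\mu|+\|D(v)\|+|v_\nu|.\tag{7.3}$$

*The case $|a_\mu|\le|a_\nu|$.* Here
$$|v_\mu|\le\|D(v)\|+|a_\mu v_0|\le\|D(v)\|+|a_\nu v_0|\le2\|D(v)\|+|v_\nu| .$$
By (7.3), whatever the input, one of the modes multiplies $\Phi$ by at least $\Lambda/2$. Starting from $e=1$ and $y^k=0$, we obtain $\rho_*\ge\Lambda/2$.

*The case $a_\mu\ne0$ and $|a_\nu|\le\Lambda^{-4\ell}|a_\mu|$.* Use the linear feedback
$$v=-\frac{\Lambda e}{a_\mu}(a_0,\dots,a_\ell),\qquad v^k=\varphi_k(y^k)\,(a_0,\dots,a_{k-1}).$$
In mode $-1$, the only coordinate of $D^{k-1}_+$ that can be nonzero is (7.2). So in both modes
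$$\|D^\ell_+\|\le\Lambda|a_\nu/a_\mu|\,|e|,\qquad\|D^{k-1}_+\|\le2\|D^k\|,\qquad|e_+|=2\Lambda^\ell\|D^1\| .$$
Chaining these estimates gives
$$|e_{t+\ell+1}|\le2^\ell\Lambda^{\ell+1}|a_\nu/a_\mu|\,|e_t|\le\Lambda^{-(\ell+1)}|e_t|.\tag{7.4}$$
In closed loop, $y^\ell_+$ is a linear function of $e$, and $y^{k-1}_+$ is a linear function of $y^k$. Thus the whole state and the input decay at rate $1/\Lambda$. With Lemma 4, this proves the first statement.

*The second statement.* Take $a_k=a_{k-1}^2$ for $2\le k<\ell$ and $a_\ell=0$. Put $\mu=\ell-1$, $\nu=\ell$ and $\Lambda=4$. Then $a_\mu=2^{-2^{\ell-2}}$. By (7.4), the feedback above brings the state to zero in finite time, so $\rho_*=0$.

Consider any controller with rate at most one and overshoot $R$, started from $e=1$ and $y^k=0$. Put $b=a_\mu R/2$. Since $|v_\mu|\le\|D(v)\|+a_\mu R$, inequality (7.3) lets the adversary ensure $\Phi_+\ge2\Phi-b$ at every step. Hence $\Phi_t-b\ge2^t(1-b)$. The state is bounded, so $b\ge1$, that is, $R\ge2/a_\mu$. □

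**Corollary 3.** *Unless PosSLP is in P, no algorithm running in time polynomial in the input size alone approximates $\rho_*$ within a constant factor, even for two modes. Deciding quadratic stabilizability for two modes is also PosSLP-hard.*

*Proof.* For the first claim, take $\Lambda$ sufficiently large in Theorem 4. For the second, take $\Lambda=4$. Theorem 1 gives $\hat\rho\le\sqrt2/4$ if $z>0$, and $\hat\rho\ge2$ otherwise. □

## 8. Discussion

Theorem 2 and Corollary 3 together describe the cost of robust design for a fixed number of modes and a fixed accuracy. The problem is solvable in polynomial time when the logarithm of the overshoot is polynomially bounded, and it is PosSLP-hard without such a bound.

The proof of Theorem 2 uses the operator $T_\gamma$ only through Lemmas 1 and 2. These lemmas hold by the same arguments, with different constants in the size of the lifting, in two other settings.

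- *Observed mode.* Interchange the minimum over $u$ and the maximum over $i$ in (2.2), and let the inputs in (2.1) depend on the current mode.
- *Cumulative cost.* Replace the outer maximum in (2.2) by a sum, and let $V_\gamma$ be the optimal worst-case value of $\sum_t\gamma^{-t}c(x_t,u_t)$. The third statement of Lemma 1 then also bounds this sum by $N(x_0)$.

In both settings we again obtain a norm between $V_{\alpha\gamma}$ and $V_\gamma$, together with a feedback that achieves it.

The results have limits. They concern discrete time, full state measurement and symmetric constraints. Theorem 3 is polynomial only for a fixed number of disturbance vertices, so it does not cover a box of growing dimension. At high accuracy the scenario tree is large, and we make no claim of practical efficiency.

One question suggested by [7] remains open. Without inputs, there is always a polynomial Lyapunov function of degree $O((\ln m)/\epsilon)$ that certifies the rate within a factor $1+\epsilon$, whatever the dimension. We do not know whether polynomial *control* Lyapunov functions admit any degree bound depending only on $m$ and $\epsilon$.
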